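\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tmix}{\mathcal T_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\begin{abstract}
Consider a network of $M$ subsystems with additive Gaussian noise that is
incrementally dissipative with Euclidean storage functions. Such a network
forgets its initial state in $O(\log M)$ steps. We ask whether its finite
Markov decision process (MDP) abstraction does too, and find the worst-case
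critical grid size up to constant factors. Let $\rho$ be the discretization
parameter, $\sigma$ the noise level, and $n,p$ the local state and disturbance
dimensions, and let each subsystem influence at most $\Delta$ subsystems. If
$\rho\le c\sigma/\sqrt{(n+p)\Delta}$, the finite MDP mixes in $O(\log M)$ steps
under every open-loop input. This needs no smoothness and tolerates local drift
errors of size $c\sigma/\sqrt\Delta$, such as those left by learning from data.
Conversely, for scalar subsystems, $p\le\Delta/2$ and
$C\sigma/\sqrt{p\Delta}\le\rho\le\sigma/C$, we construct networks, tuned to the
grid, whose finite MDPs on large enough boxes need $e^{\Omega(M)}$ steps to mix.
The constants $c,C$ depend only on the dissipation rate.
\end{abstract}

\title[Spurious Phase Transitions in MDP Abstractions]{Spurious Phase
Transitions in MDP Abstractions: Dissipative Networks with Gaussian Noise}
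\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Finite MDPs make it possible to analyze continuous-state stochastic systems
algorithmically. For a large network, one discretizes each subsystem and
connects the finite models in the same way as the original subsystems.
Dissipativity theory then bounds the distance between the trajectories of the
two networks. This was done for known models in~\cite{LSZ18}, and
Lavaei~\cite{Lav23} proposed obtaining the storage functions, supply rates and
finite MDPs from data.

In its incremental form, the same dissipativity condition says that the
original network is a contraction. The network therefore has one long-run regime
and approaches it quickly. A closeness bound does not transfer this property to
the finite MDP, because it tolerates a persistent error, and several long-lived
regimes may fit within that error. If they do, iterating or simulating the finite
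MDP for any feasible time gives a distribution that depends on where it was
started. This raises our question: \emph{how fine must the grid be for the finite
MDP of a dissipative network to forget its initial state quickly, however large
the network is?}

Our contribution is an answer, sharp up to constants for scalar subsystems, in
the case of additive Gaussian noise, Euclidean storage functions and open-loop
inputs. The relevant quantity is $\rho\sqrt{(n+p)\Delta}/\sigma$, in the notation
of the abstract. When it is small, Theorem~\ref{thm:fast} shows that the finite
MDP forgets at nearly the rate of the network. The precise condition is computed
from the supply rates and the coupling matrix. When it is large,
Theorem~\ref{thm:slow} gives networks of scalar subsystems whose finite MDPs have
two phases, each lasting for a time exponential in $M$. That theorem assumes
$p\le\Delta/2$, a small ratio $\rho/\sigma$ and a large enough box. Thus a grid
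much finer than the noise can still create a phase transition. On graphs of
degree at most $\Delta$, with dissipation rate $\alpha\in[0.92,1)$, the critical
grid size is of order $\sigma/\Delta$ (Corollary~\ref{cor:degree}). The slow
networks are worst cases designed for the given grid, and we make no claim that
they are typical.

Earlier work supplies three kinds of sufficient conditions. The effect of
roundoff on Markov chains was studied in~\cite{RRS98}, and Wasserstein
perturbation bounds appear in~\cite{RS18}. These arguments use the one-step error
of the whole state, which here is of order $\rho\sqrt M$. Conditions of
Dobrushin--Vasershtein type~\cite{Vas69} do not involve $M$, but they add up
absolute influences. Those sums can be $\sqrt\Delta$ times the Euclidean gain,
however fine the grid. Information percolation~\cite{ES99,PW17} adds up squared
influences, but requires the entire interaction to be weak relative to the noise.
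Our main tool, Lemma~\ref{lem:cavity}, imposes a condition on squares only on the
rough part of the dynamics, and lets the rest be any Euclidean contraction.
Its proof borrows the leave-one-out idea of the cavity method~\cite{Tal11}.
Auxiliary Gaussian variables have also been used to obtain spectral conditions
for spin systems~\cite{BB19}. In the slow examples, restoring a bit by majority
votes along an expander is a classical device~\cite{vN56,Pip85}. What we add is
that rounding alone can build this mechanism out of a contraction. Rounding of
high-dimensional random maps is studied in~\cite{Ave26} for a different model,
whose rounded chain is absorbing.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\one$ for the
all-ones vector, and $J_N=\one\one^\top/N$. The total variation distance between
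the laws of two random variables is denoted by $\TV$. We use the standard bound
\begin{equation}\label{eq:gauss}
\TV(a+s\xi,\,a'+s\xi)\le\frac{\|a-a'\|}{\sqrt{2\pi}\,s}
\end{equation}
for a standard Gaussian vector $\xi$. Scalar functions act on vectors entrywise.

\subsection{Interconnected Systems}
\begin{definition}
A network $\Lambda$ consists of $M$ subsystems
\begin{equation*}
x_i(k+1)=f_i(x_i(k),\nu_i(k),d_i(k))+\varsigma_i(k),\qquad
[d_1;\dots;d_M]=\mathcal M[x_1;\dots;x_M].
\end{equation*}
Here $x_i\in\R^n$, $d_i\in\R^p$, the input $\nu_i$ lies in a finite set, and the
noises $\varsigma_i(k)$ are independent centered Gaussians with covariance
$\sigma^2I_n$.
\end{definition}

Shorter disturbance vectors are padded with zeros. We write $f(x,\nu)$ for the
drift of the network and $f_i(x,\nu)$ for its $i$th block. Let $\mathcal N_i$
consist of $i$ and all $j$ for which the block $\mathcal M_{ij}$ is nonzero, and
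let $\mathcal O_j=\{i:j\in\mathcal N_i\}$. The \emph{fan-in} is
$\max_i|\mathcal N_i|$ and the \emph{fan-out} is $\max_j|\mathcal O_j|$.

\subsection{Finite Markov Decision Processes}
Let $X_i\subset\R^n$ be compact and convex, of diameter at most $R$, and let
$\Pi_i$ be the projection onto $X_i$. Choose a finite set $\hat X_i\subset X_i$
and a measurable map $\mathcal P_i:\R^n\to\hat X_i$ with
\begin{equation*}
\|\mathcal P_i(z)-\Pi_i(z)\|\le\rho\qquad\text{for all }z\in\R^n.
\end{equation*}
We drop the index $i$ for the products of these sets and maps.

\begin{definition}
A finite MDP $\hat\Lambda$ of $\Lambda$ with drift error $\eta\ge0$ is given by
\begin{equation*}
\hat x_i(k+1)=\mathcal P_i\Big(\tilde f_i\big(\hat x_i(k),\nu_i(k),
(\mathcal M\hat x(k))_i\big)+\varsigma_i(k)\Big),
\end{equation*}
where $\|\tilde f_i-f_i\|\le\eta$ at all arguments arising from $\hat x\in\hat X$.
\end{definition}

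The case $\eta=0$ is the construction of~\cite{Lav23}, with the projection added
because Gaussian noise is unbounded. A positive $\eta$ covers a drift estimated
from data and a rounding of the disturbances. No continuity of $\tilde f_i$ is
assumed.

\section{Storage Functions and Mixing Times}

We use the storage inequality and compositional condition of~\cite{Lav23}. They
are imposed between each subsystem and a copy of itself, with storage function
$\|x_i-x_i'\|^2$ and no additive constant. Let $\mathcal M_i$ and $E_i$ be the
matrices with $d_i=\mathcal M_ix$ and $x_i=E_ix$.

\begin{definition}\label{def:diss}
Let $\alpha\in(0,1)$. The network is \emph{$\alpha$-dissipative} if there are
symmetric matrices $\mathcal Z_i$ such that, for all arguments,
\begin{equation*}
\|f_i(x_i,\nu_i,d_i)-f_i(x_i',\nu_i,d_i')\|^2\le\alpha\|x_i-x_i'\|^2+
\begin{bmatrix}d_i-d_i'\\x_i-x_i'\end{bmatrix}^\top\!\mathcal Z_i
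\begin{bmatrix}d_i-d_i'\\x_i-x_i'\end{bmatrix},
\end{equation*}
and $\sum_i[\mathcal M_i;E_i]^\top\mathcal Z_i[\mathcal M_i;E_i]\preceq0$.
We then put
\begin{equation*}
\lambda=\sqrt\alpha,\qquad
H_i=\alpha E_i^\top E_i+[\mathcal M_i;E_i]^\top\mathcal Z_i[\mathcal M_i;E_i].
\end{equation*}
\end{definition}

\begin{definition}
The \emph{mixing time} $\Tmix(\hat\Lambda)$ is the least $k$ such that
$\TV(\hat x(k),\hat x'(k))\le1/2$ for any two runs that start in $\hat X$ and use
the same deterministic input sequence. We define $\Tmix(\Lambda)$ in the same
way, with initial states in $X$.
\end{definition}

\begin{lemma}\label{lem:basic}
An $\alpha$-dissipative network has the following properties.
\begin{enumerate}
\item[(i)] $\|f_i(x,\nu)-f_i(x',\nu)\|^2\le(x-x')^\top H_i(x-x')$, and
$f(\cdot,\nu)$ is $\lambda$-Lipschitz.
\item[(ii)] $H_i\succeq0$ and $\tr H_i\le\min\{n+p,\ n|\mathcal N_i|\}$.
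\item[(iii)] Under a common deterministic input,
$\TV(x(k),x'(k))\le\lambda^k\|x(0)-x'(0)\|/(\sqrt{2\pi}\,\sigma)$ for $k\ge1$.
Hence $\Tmix(\Lambda)=O(\log M)$ for fixed $\alpha$ and $R/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substituting $d_i=\mathcal M_ix$ gives the first inequality in (i), which forces
$H_i\succeq0$. The compositional condition says that $\sum_iH_i\preceq\alpha I$.
This gives the Lipschitz bound and $\|H_i\|\le1$. The rank of $H_i$ is at most that
of $[\mathcal M_i;E_i]$, which proves (ii). For (iii), drive both runs with the
same noise for $k-1$ steps and apply \eqref{eq:gauss} to the last step.
\end{proof}

For two runs of the finite MDP, the common-noise argument leaves a residual of
order $\rho\sqrt M$, so it gives no bound in total variation when $M$ is large.

\section{Contraction under Local Discontinuous Perturbations}

In this section we show that Gaussian noise absorbs small local perturbations of
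a contraction, however irregular they are. Vectors in $\R^{nM}$ are split into
$M$ blocks, and $\xi,\zeta$ are independent standard Gaussian vectors in
$\R^{nM}$.

\begin{lemma}\label{lem:cavity}
Let $F:\R^{nM}\to\R^{nM}$ be $\lambda$-Lipschitz with $\lambda\le1$. Let
$b=[b_1;\dots;b_M]$, where $b_i$ is a measurable function of
$(\xi_j)_{j\in\mathcal N_i}$. Suppose that, for some $\theta\in[0,1/3]$,
\begin{equation}\label{eq:moments}
\EE\|b_i\|^{2m}\le m!\,\varepsilon_i^{2m}\quad(m=1,2,\dots),\qquad
\max_j\sum_{i\in\mathcal O_j}\varepsilon_i^2\le\theta^2 .
\end{equation}
Then every bounded $C^1$ function $g$ with $\|\nabla g\|\le1$ satisfies
\begin{equation*}
\big\|\EE\big[\xi\,g(F(\xi)+b+\zeta)\big]\big\|\le\lambda+3\theta .
\end{equation*}
\end{lemma}

\begin{proof}
Fix a unit vector $v$, and put $a_j=\langle v_j,\xi_j\rangle$ and
$Y=F(\xi)+b+\zeta$. Let $b^j$ agree with $b$ on the blocks $i\in\mathcal O_j$ and
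vanish elsewhere. Then $b-b^j$ does not depend on $\xi_j$. We split
\begin{equation*}
\EE[\langle v,\xi\rangle g(Y)]
=\underbrace{\sum_j\EE\big[a_j\,g(Y-b^j)\big]}_{\Upsilon_1}
+\underbrace{\sum_j\EE\big[a_j\big(g(Y)-g(Y-b^j)\big)\big]}_{\Upsilon_2}.
\end{equation*}
For $t\in[0,1]$, define
$\Gamma_j(t)=\exp(-t\langle b^j,\zeta\rangle-t^2\|b^j\|^2/2)$. Translating $\zeta$
with $\xi$ held fixed gives, whenever the left side is integrable,
\begin{equation}\label{eq:shift}
\EE\,\Phi(\xi,Y-tb^j)=\EE\big[\Phi(\xi,Y)\,\Gamma_j(t)\big].
\end{equation}
A Gaussian integral also gives
\begin{equation}\label{eq:gram}
\EE\big[\Gamma_j(t)\Gamma_{j'}(t)\,\big|\,\xi\big]
=\exp\Big(t^2\sum_{i\in\mathcal O_j\cap\mathcal O_{j'}}\|b_i\|^2\Big).
\end{equation}

We first bound $\Upsilon_1$. By Minkowski's inequality and \eqref{eq:moments},
$\EE\|b^j\|^{2m}\le m!\,\theta^{2m}$. Hence
$\EE\Gamma_j(1)^2=\EE e^{\|b^j\|^2}\le(1-\theta^2)^{-1}$. The function $g(Y-b^j)$
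depends on $\xi_j$ only through $F$, so it is Lipschitz in $\xi_j$. Let
$\partial F$ be the Jacobian of $F$, which exists almost everywhere and has norm
at most $\lambda$, and let $\partial_jF$ be its $j$th column block. Gaussian
integration by parts, \eqref{eq:shift} and the Cauchy--Schwarz inequality yield
\begin{align*}
\Upsilon_1&=\sum_j\EE\big[\langle v_j,(\partial_jF)^\top\nabla g(Y)\rangle\,
\Gamma_j(1)\big]\\
&\le\Big(\sum_j\|v_j\|^2\,\EE\Gamma_j(1)^2\Big)^{1/2}
\Big(\EE\|(\partial F)^\top\nabla g(Y)\|^2\Big)^{1/2}
\le\frac{\lambda}{\sqrt{1-\theta^2}} .
\end{align*}

We now bound $\Upsilon_2$. Write
$g(Y)-g(Y-b^j)=\int_0^1\langle b^j,\nabla g(Y-tb^j)\rangle\,dt$ and apply
\eqref{eq:shift}. With $S_i(t)=\sum_{j\in\mathcal N_i}a_j\Gamma_j(t)$, we obtain
\begin{equation}\label{eq:U2}
\Upsilon_2=\int_0^1\sum_i\EE\big[\langle b_i,\nabla_ig(Y)\rangle S_i(t)\big]dt
\le\sup_{t}\Big(\sum_i\EE\big[\|b_i\|^2S_i(t)^2\big]\Big)^{1/2}.
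\end{equation}
For an ordered tuple $\mathbf i=(i_0,\dots,i_m)$, with repetitions allowed, let
$\mathcal N_{\mathbf i}=\mathcal N_{i_0}\cap\dots\cap\mathcal N_{i_m}$. Expanding
the exponential in \eqref{eq:gram} turns the last sum into a sum of nonnegative
terms:
\begin{equation}\label{eq:series}
\sum_i\EE\big[\|b_i\|^2S_i(t)^2\big]
=\sum_{m\ge0}\frac{t^{2m}}{m!}\sum_{\mathbf i}
\EE\Big[\|b_{i_0}\|^2\cdots\|b_{i_m}\|^2
\Big(\sum_{j\in\mathcal N_{\mathbf i}}a_j\Big)^2\Big].
\end{equation}
The innermost sum is a centered Gaussian with variance
$V_{\mathbf i}=\sum_{j\in\mathcal N_{\mathbf i}}\|v_j\|^2$, so its moment of order
$2l$ is at most $l!\,(2V_{\mathbf i})^l$. H\"older's inequality with $m+2$ equal
exponents bounds the expectation in \eqref{eq:series} by
$2(m+2)!\,V_{\mathbf i}\,\varepsilon_{i_0}^2\cdots\varepsilon_{i_m}^2$. Moreover,
\begin{equation*}
\sum_{\mathbf i}V_{\mathbf i}\,\varepsilon_{i_0}^2\cdots\varepsilon_{i_m}^2
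=\sum_j\|v_j\|^2\Big(\sum_{i\in\mathcal O_j}\varepsilon_i^2\Big)^{m+1}
\le\theta^{2m+2}.
\end{equation*}
Thus \eqref{eq:series} is at most
$2\sum_m(m+1)(m+2)\theta^{2m+2}=4\theta^2(1-\theta^2)^{-3}$. By \eqref{eq:U2} and
$\theta\le1/3$,
\begin{equation*}
\Upsilon_1+\Upsilon_2\le\frac{\lambda}{(1-\theta^2)^{1/2}}
+\frac{2\theta}{(1-\theta^2)^{3/2}}
\le\lambda+\theta^2+2.4\,\theta\le\lambda+3\theta.\qedhere
\end{equation*}
\end{proof}

\section{Compositional Mixing Guarantee for Finite MDPs}

We apply Lemma~\ref{lem:cavity} with $b$ equal to the effect of rounding and of
the drift error.

\begin{theorem}\label{thm:fast}
Let $\Lambda$ be $\alpha$-dissipative, and let $\hat\Lambda$ be a finite MDP of
$\Lambda$ with drift error $\eta$. Put
\begin{equation*}
\Theta=\frac1\sigma\max_j\Big(\sum_{i\in\mathcal O_j}
\big(\rho\sqrt{\tr H_i}+\eta\big)^2\Big)^{1/2},\qquad
\hat\lambda=\lambda+9\Theta .
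\end{equation*}
If $\hat\lambda<1$, then any two runs with the same deterministic input satisfy,
for $k\ge1$,
\begin{equation}\label{eq:fast}
\TV(\hat x(k),\hat x'(k))\le\hat\lambda^{k-1}\,
\frac{\lambda\|\hat x(0)-\hat x'(0)\|+2\eta\sqrt M}{\sqrt\pi\,\sigma}.
\end{equation}
In particular, if the fan-out is at most $\Delta$ and
\begin{equation}\label{eq:cond}
\rho\sqrt{n+p}+\eta\le\frac{(1-\lambda)\,\sigma}{18\sqrt\Delta},
\end{equation}
then $\Tmix(\hat\Lambda)\le2+\frac2{1-\lambda}
\log\big(1+2\sqrt M(R+2\eta)/\sigma\big)$, whatever the fan-in.
\end{theorem}

\begin{proof}
Let $s=\sigma/\sqrt2$ and split the noise into independent halves,
$\varsigma(k)=s\zeta(k)+s\xi(k)$. Put
$w(k+1)=\tilde f(\hat x(k),\nu(k))+s\zeta(k)$, so that
$\hat x(k+1)=\mathcal P(w(k+1)+s\xi(k))$. The process $w$ is Markov, with
transition operators
\begin{equation*}
\mathcal K_\nu g(w)=\EE\,g\big(\tilde f(\mathcal P(w+s\xi),\nu)+s\zeta\big).
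\end{equation*}
Let $g$ be bounded and $C^1$ with $\|\nabla g\|\le1$. Then $\mathcal K_\nu g$ is
bounded and smooth, being the Gaussian convolution of a bounded function. We
claim that $\|\nabla\mathcal K_\nu g\|\le\hat\lambda$.

Fix $w$ and let $z=w+s\xi$. Define the mean rounding error and its fluctuation by
\begin{equation*}
\mu=\EE[\mathcal P(z)-\Pi(z)],\qquad r=\mathcal P(z)-\Pi(z)-\mu,
\end{equation*}
and set
\begin{equation*}
F(\xi)=s^{-1}f(\Pi(z)+\mu,\nu),\qquad
b=s^{-1}\tilde f(\mathcal P(z),\nu)-F(\xi).
\end{equation*}
Since $\mu$ is a constant vector, $F$ is $\lambda$-Lipschitz. The block $b_i$
depends only on $(\xi_j)_{j\in\mathcal N_i}$, and Lemma~\ref{lem:basic}(i) gives
$s\|b_i\|\le(r^\top H_ir)^{1/2}+\eta$.

The blocks $r_j$ are independent and centered, and each lies in a fixed ball of
radius $\rho$. For a unit vector $u$, Hoeffding's inequality gives
$\PP\{|\langle u,r\rangle|>t\}\le2e^{-t^2/(2\rho^2)}$, and so
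$\EE\langle u,r\rangle^{2m}\le m!\,(4\rho^2)^m$. Diagonalizing $H_i$ and using
Minkowski's inequality, we get $\EE(r^\top H_ir)^m\le m!\,(4\rho^2\tr H_i)^m$.
Hence \eqref{eq:moments} holds with
\begin{equation*}
\varepsilon_i=\big(2\rho\sqrt{\tr H_i}+\eta\big)/s,\qquad\theta=3\Theta<1/3 .
\end{equation*}
Differentiating the Gaussian density gives
\begin{equation*}
\nabla\mathcal K_\nu g(w)=\EE\big[\xi\,s^{-1}g\big(s(F(\xi)+b+\zeta)\big)\big].
\end{equation*}
Lemma~\ref{lem:cavity}, applied to $y\mapsto s^{-1}g(sy)$, proves the claim.

For $A\subset\hat X$, let $g_A(w)=\PP\{\mathcal P(w+s\xi)\in A\}$. This function
is smooth, and its Lipschitz constant is at most $1/(\sqrt\pi\,\sigma)$ by
\eqref{eq:gauss}. We have
\begin{equation*}
\PP\{\hat x(k)\in A\}=\EE\,\big(\mathcal K_{\nu(1)}\cdots\mathcal K_{\nu(k-1)}
g_A\big)\big(\tilde f(\hat x(0),\nu(0))+s\zeta\big).
\end{equation*}
The two initial drifts differ by at most
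$\lambda\|\hat x(0)-\hat x'(0)\|+2\eta\sqrt M$, so $k-1$ applications of the claim
give \eqref{eq:fast}. Finally, \eqref{eq:cond} and Lemma~\ref{lem:basic}(ii) imply
$\hat\lambda\le(1+\lambda)/2\le e^{-(1-\lambda)/2}$, which gives the bound on the
mixing time.
\end{proof}

\begin{remark}
Additional independent noise is harmless: adding it to $s\zeta$ replaces $g$ by
an average of its translates. Theorem~\ref{thm:fast} therefore extends to storage
functions $(x_i-x_i')^\top P_i(x_i-x_i')$ with $P_i\succ0$. One works in the
coordinates $P_i^{1/2}x_i$, defines $\Pi$, $\rho$, $\eta$ and $R$ there, and takes
$\sigma^2$ to be the least eigenvalue of the transformed noise covariance.
\end{remark}

\section{Finite MDPs with Spurious Phases}

We now show that the dependence of \eqref{eq:cond} on $p$ and $\Delta$ cannot be
improved. Let $\tri_T$ be the odd triangle wave of period $T$ with $\tri_T(t)=t$
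for $|t|\le T/4$, and let $\clip_a$ be the projection onto $[-a,a]$. Both are
$1$-Lipschitz.

The mechanism is visible in the drift $f_i=\lambda\tri_h(2\bar x-x_i)$, where
$\bar x$ is the average state. This drift is a contraction because $2J_M-I$ is
orthogonal. On the grid $h\mathbb Z$, the term $-x_i$ disappears by periodicity,
and a small average is amplified by the factor $2\lambda$. Rounding thus removes
a term on which the dissipativity condition relied. The next lemma turns such
amplification into long memory.

\begin{lemma}\label{lem:restore}
Let $W\in\R^{N\times N}$ satisfy $W\one=\one$ and $\|W-J_N\|\le1/800$. Let
$\Psi:\R\to[-1,1]$ be odd and equal to $1$ on $[0.99,1.01]$. Consider a finite MDP
without inputs, a map $y:\hat X\to[-K,K]^N$ and an integer $k_0\ge1$ such that,
from every initial state,
\begin{equation}\label{eq:restore}
y(\hat x(k_0))=\Psi\big(Wy(\hat x(0))\big)+\epsilon,
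\end{equation}
where $\epsilon_1,\dots,\epsilon_N$ are independent and
$\EE\epsilon_u^2\le10^{-6}$. Suppose that both sets
$\mathcal G_\pm=\{\hat x:\|y(\hat x)\mp\one\|\le\sqrt N/200\}$ are nonempty. Then
$\Tmix\ge e^{cN}/4-1$, where $c>0$ depends only on $K$.
\end{lemma}

\begin{proof}
We have $|\Psi(t)-1|\le400\operatorname{dist}(t,[0.995,1.005])$ for all $t$. On
$\mathcal G_+$, the entries of $J_Ny$ lie in $[0.995,1.005]$. Therefore
\begin{equation*}
\|\Psi(Wy)-\one\|\le400\,\|(W-J_N)(y-\one)\|\le\sqrt N/400 .
\end{equation*}
So the chain is back in $\mathcal G_+$ after $k_0$ steps unless
$\|\epsilon\|^2>N/400^2$. Since $|\epsilon_u|\le K+1$ and $10^{-6}<400^{-2}$,
Hoeffding's inequality bounds the probability of this event by $e^{-cN}$. The same
holds for $\mathcal G_-$, because $\Psi$ is odd. The two sets are disjoint, so runs
started in them are at distance at least $1-2te^{-cN}$ at time $k_0t$. This
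distance is nonincreasing in time, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:slow}
For every $\alpha\in(0,1)$ there is $C$ with the following property. Let $p,\Delta$
be integers with $1\le p\le\Delta/2$, and let
\begin{equation}\label{eq:coarse}
\frac{C\sigma}{\sqrt{p\Delta}}\le\rho\le\frac\sigma C .
\end{equation}
Let $B$ be a sufficiently large multiple of $2\rho$, let $X_i=[-B,B]$, and let
$\mathcal P_i$ round to the nearest point of $2\rho\mathbb Z\cap X_i$. Then there
is $c>0$, independent of $M$, such that for all large $M$ some $\alpha$-dissipative
network of $M$ scalar subsystems, with no inputs, disturbance dimension $p$ and
fan-out at most $\Delta$, has
\begin{equation*}
\Tmix(\hat\Lambda)\ge e^{cM}\qquad\text{with }\eta=0 .
\end{equation*}
If $\alpha\ge0.92$, the network can also be chosen with fan-in at most $\Delta$.
\end{theorem}

\begin{proof}
Rescale so that $\sigma=1$, and put $h=2\rho$ and $\kappa=\alpha/800$. Constants
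in $O(\cdot)$ depend only on $\alpha$.

We use the following consequence of Friedman's theorem~\cite{Fri08}. There is
$D=D(\kappa)$ such that, for every large $N$, some $D$-regular multigraph on $N$
vertices has a normalized adjacency matrix $W_N$ with $\|W_N-J_N\|\le\kappa$. The
matrix $W_N$ is symmetric and stochastic, and $DW_N$ has integer entries.

Put $q=\lfloor\Delta/(4D)\rfloor$. By \eqref{eq:coarse} we have $\Delta\ge C^2$.
Thus, by taking $C$ large, we can make $q$ as large and
\begin{equation*}
\omega=\frac1{h\sqrt{pq}}+h
\end{equation*}
as small as we wish.

Both networks below consist of $N$ identical groups, indexed by $u$, whose size
does not depend on $N$. A bar denotes an average within a group. In both networks
$\|\mathcal M\|\le1$, and each drift is a $\lambda$-Lipschitz function of the
disturbance alone. Definition~\ref{def:diss} then holds with
$\mathcal Z_i=\alpha\operatorname{diag}(I_p,-1)$. Isolated subsystems with zero
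drift can be added to reach any large $M$. It is therefore enough to verify the
hypotheses of Lemma~\ref{lem:restore} with $K$ independent of $N$.

\smallskip\noindent\emph{Step 1: averaged errors.}
We first work on the full grid $h\mathbb Z$. Each updated state equals its drift
plus an error $\chi$. Given the past, these errors are independent, with variance
at most $(1+h/2)^2\le4$. The Fourier series of the rounding error gives
\begin{equation*}
|\EE[\chi\mid\text{past}]|\le\frac h\pi\sum_{l\ge1}\frac{e^{-2\pi^2l^2/h^2}}l
\le h^2 .
\end{equation*}
Hence the average of $m$ simultaneous errors satisfies
\begin{equation}\label{eq:avg}
(\EE\bar\chi^2)^{1/2}\le2m^{-1/2}+h^2 .
\end{equation}

\smallskip\noindent\emph{Step 2: a network for arbitrary $\alpha$.}
Group $u$ has states $z_{u,j}$ and $\ell_{u,j,l}$, for $j\le q$ and $l\le p$. Put
$T=h/(\kappa D^2)$, $a=T/4000$ and $\psi=\clip_a\circ\tri_T$. Define
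\begin{equation*}
d=\kappa^{-1}\big(W_N\otimes(J_{pq}-W_{pq})\big)\ell ,
\end{equation*}
and assign the drifts
\begin{equation*}
z_{u,j}:\ \frac\lambda{\sqrt p}\sum_{l=1}^p\psi(d_{u,j,l}),\qquad\qquad
\ell_{u,j,l}:\ \lambda\,\frac{z_{u,j}}{\sqrt p}.
\end{equation*}
The disturbances are $(d_{u,j,l})_{l\le p}$ and $z_{u,j}/\sqrt p$, respectively.
Thus $\|\mathcal M\|\le1$, and the fan-out is at most $1+\max\{Dq,p\}\le\Delta$.

On the grid, the entries of $\kappa^{-1}(W_N\otimes W_{pq})\ell$ are multiples of
$T$, so $\psi$ does not see them. Put
\begin{equation*}
y_u=\frac{\bar\ell_u}{\alpha a},\qquad\Psi(t)=\frac{\psi(800at)}a,\qquad
s=\Psi\big(W_Ny(\hat x(0))\big).
\end{equation*}
Then $\Psi$ is as in Lemma~\ref{lem:restore}, and the first drift of every
$z_{u,j}$ is $\lambda\sqrt p\,as_u$. After two steps,
\begin{equation*}
\bar\ell_u=\alpha as_u+\lambda p^{-1/2}\bar\chi+\bar\chi',
\end{equation*}
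where $\bar\chi$ and $\bar\chi'$ are averages of $q$ and $pq$ errors of group $u$.
Since $a$ is a constant multiple of $h$, \eqref{eq:avg} gives \eqref{eq:restore}
with $k_0=2$ and $\EE\epsilon_u^2=O(\omega^2)$.

\smallskip\noindent\emph{Step 3: a network with bounded fan-in.}
Suppose $\alpha\ge0.92$. Now put $T=3h/5$ and $a=T\sqrt p/4$. Each group has states
$z_j,v_j,e_j,e_j'$ and $\ell_{j,l}$, for $j\le q$ and $l\le p$. Omitting the group
index where possible, the drifts in group $u$ are
\begin{align*}
v_j&:\ \tfrac45\lambda z_j,\qquad\qquad
\ell_{j,l}:\ \tfrac35\lambda\,p^{-1/2}z_j,\\
e_j&:\ \lambda p^{-1/2}\sum_l\tri_T\big(\tfrac45p^{-1/2}\bar v
-\tfrac35\ell_{j,l}\big),\\
e_j'&:\ \lambda\Big(\tfrac35\bar v+\tfrac45p^{-1/2}\sum_l\ell_{j,l}\Big),\\
z_j&:\ \lambda\clip_a\Big(\big(W_N(\tfrac35\bar e+\tfrac45\bar e')\big)_u\Big).
\end{align*}
The disturbance of $e_j$ consists of the $p$ arguments of $\tri_T$, and that of
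$z_j$ is the argument of $\clip_a$. The other disturbances are the drifts divided
by $\lambda$.

The map from $z$ to the disturbances of $(v,\ell)$ is an isometry, and the map from
$(e,e')$ to the disturbances of $z$ has norm at most $1$. For the remaining map,
let $\iota=p^{-1/2}\one\in\R^p$. The cross terms cancel in
\begin{equation*}
\big\|\tfrac45\bar v\,\iota-\tfrac35\ell_j\big\|^2
+\big(\tfrac35\bar v+\tfrac45\langle\iota,\ell_j\rangle\big)^2
\le\bar v^2+\|\ell_j\|^2,
\end{equation*}
and $q\bar v^2\le\sum_jv_j^2$. Hence $\|\mathcal M\|\le1$. The fan-in and the
fan-out are at most $1+\max\{2Dq,\ p+q\}\le\Delta$.

On the grid, $\tfrac35\ell_{j,l}$ is a multiple of $T$. The drift of $e_j$ is
therefore $\lambda\sqrt p\,\tri_T(\tfrac45p^{-1/2}\bar v)$, which equals
$\tfrac45\lambda\bar v$ when $|\bar v|\le a$. Suppose that the first drift of the
states $z_j$ in group $u$ is $\lambda as_u$, with $|s_u|\le1$. If the averaged
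errors were zero, the averages at times $1,2,3$ would be
\begin{equation*}
\bar z=\lambda as_u,\qquad
(\bar v,\sqrt p\,\bar\ell)=\big(\tfrac45,\tfrac35\big)\lambda^2as_u,\qquad
(\bar e,\bar e')=\big(\tfrac{16}{25},\tfrac{24}{25}\big)\lambda^3as_u .
\end{equation*}
This would give $\tfrac35\bar e+\tfrac45\bar e'=Gas_u$, with gain
$G=\tfrac{144}{125}\lambda^3>1.016$. Accordingly, put
\begin{equation*}
y_u=\frac{\tfrac35\bar e_u+\tfrac45\bar e_u'}{Ga},\qquad\Psi(t)=\clip_1(Gt).
\end{equation*}
Then $s=\Psi(W_Ny(\hat x(0)))$, and $\Psi=1$ on $[0.99,1.01]$. The maps between the
successive averages are $1$-Lipschitz in each argument. By \eqref{eq:avg}, the
error added to each average has root mean square
$O(q^{-1/2}+h^2\sqrt p)=O(a\omega)$. So \eqref{eq:restore} holds with $k_0=3$ and
$\EE\epsilon_u^2=O(\omega^2)$.

\smallskip\noindent\emph{Step 4: the finite grid.}
Choose $C$ so that $\EE\epsilon_u^2\le10^{-7}$ in the relevant construction. On
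either the full or the finite grid, $\epsilon_u$ is a function of $s_u\in[-1,1]$
and of the vector $\varsigma_u$ of noises of group $u$ during the $k_0$ steps. This
function does not depend on $N$. In particular, the $\epsilon_u$ are independent.

The states that enter the computation of $\epsilon_u$ are bounded by
$C'(1+\|\varsigma_u\|)$, with $C'$ independent of $B$, $N$ and $s_u$. The two grids
give the same $\epsilon_u$ whenever this bound is less than $B$. By dominated
convergence, $\EE\epsilon_u^2\le10^{-6}$ on the finite grid for all large $B$,
uniformly in $s_u$ and $N$.

On the finite grid, $y$ is bounded independently of $N$. For large $B$, the possible
values of $y_u$ cover $[-2,2]$ with gaps $O((pq)^{-1/2})$, and they can be chosen
separately in each group. Hence $\mathcal G_\pm$ are nonempty when $C$ is large, and
Lemma~\ref{lem:restore} applies.
\end{proof}

In both constructions the two phases have typical group averages of size
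$O(\rho\sqrt p)$ at the observed times. They are separated in total variation
because this small bias is shared by many subsystems. There is thus no conflict
with closeness bounds that allow an error of order $\rho\sqrt M$.

\begin{corollary}\label{cor:degree}
Let $\alpha\in[0.92,1)$ and $\eta=0$. Consider $\alpha$-dissipative networks of
scalar subsystems with fan-in and fan-out at most $\Delta\ge2$, and with any
disturbance dimension.
\begin{enumerate}
\item[(i)] If $\rho\le(1-\lambda)\sigma/(18\Delta)$, all their finite MDPs have
$\Tmix=O(\log M)$ for fixed $R/\sigma$.
\item[(ii)] If $2C\sigma/\Delta\le\rho\le\sigma/C$, with $C$ and the grid as in
Theorem~\ref{thm:slow}, some have $\Tmix=e^{\Omega(M)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:basic}(ii) gives $\tr H_i\le\Delta$, so $\Theta\le\rho\Delta/\sigma$
and (i) follows from \eqref{eq:fast}. For (ii), take $p=\lfloor\Delta/2\rfloor$ in
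Theorem~\ref{thm:slow}.
\end{proof}

\section{Case Study: Room Temperature Network}

We evaluate the condition of Theorem~\ref{thm:fast} for the ring of rooms
in~\cite{Lav23}, with any number $M\ge3$ of rooms and Gaussian noise. Up to terms
that do not depend on the state, the drift of room $i$ is
$a_i(\nu_i)x_i+\aleph d_i$, where $d_i=x_{i-1}+x_{i+1}$. Here $\aleph$ and
$\digamma$ are the positive heat exchange factors with a neighboring room and with
the outside, and we assume $0\le a_i(\nu_i)\le a:=1-2\aleph-\digamma$.

With $\lambda=1-\digamma$, the Cauchy--Schwarz inequality gives
\begin{equation*}
(a_ie+\aleph d)^2\le\lambda\big(ae^2+\aleph d^2/2\big).
\end{equation*}
Since $\|\mathcal M\|\le2$, the network is $\lambda^2$-dissipative with
$\mathcal Z_i=\lambda\aleph\operatorname{diag}(1/2,-2)$. The fan-out is $3$ and
$\tr H_i=\lambda(a+\aleph)\le1$, so
\begin{equation*}
\hat\lambda\le1-\digamma+16(\rho+\eta)/\sigma .
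\end{equation*}
Consequently, if the grid and the learned drifts satisfy
$\rho+\eta\le\digamma\sigma/32$, the finite MDP forgets its initial state at rate
at most $1-\digamma/2$ under every open-loop input. This holds for any number of
rooms and any method of learning the local drifts.

\section{Conclusion}

We asked whether a finite MDP inherits the fast mixing of the dissipative network
that it abstracts. With additive Gaussian noise, Euclidean storage functions and
open-loop inputs, it does when $\rho\sqrt{(n+p)\Delta}/\sigma$ is small. For
scalar subsystems with $p\le\Delta/2$, this condition is optimal in the worst case
up to a factor depending on the dissipation rate: beyond it, a fine grid can
create two exponentially long-lived phases. We have not determined the sharp
constant or treated feedback policies. We also do not know whether the
restriction $\alpha\ge0.92$ in Corollary~\ref{cor:degree}(ii) can be removed.

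\end{document}
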